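# On strong regularity for mixed complementarity problems: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov and Kurennoy showed that a solution of a mixed complementarity problem is strongly regular exactly when all matrices in the standard outer estimate of the generalized Jacobian of the natural residual, or of the Fischer–Burmeister residual, are nonsingular. Their proof rests on the characterization of strong regularity by Schur complements and $P$-matrices. We give a short proof from the definitions, assuming only that the underlying mapping is differentiable at the solution. It uses no determinants, Schur complements, $P$-matrix theorems or topological existence results. Under the usual smoothness assumptions, and quoting two earlier facts, we also recover the other relations between the regularity conditions considered by these authors, including those specific to Karush–Kuhn–Tucker systems.

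**Keywords** Mixed complementarity problem · KKT system · Strong regularity · Natural residual function · Fischer–Burmeister function · *BD*-regularity · *CD*-regularity · Sign reversal

## 1 Introduction

Let $\Phi:\mathbb R^s\to\mathbb R^s$, and let $-\infty\le\ell_i<u_i\le+\infty$ for $i=1,\dots,s$. The mixed complementarity problem (MCP) asks for a point $z$ such that

$$
z\in[\ell,u],\qquad \Phi_i(z)\begin{cases}\ge0&\text{if } z_i=\ell_i,\\ =0&\text{if } \ell_i<z_i<u_i,\\ \le 0&\text{if } z_i=u_i,\end{cases}\qquad i=1,\dots,s. \tag{1.1}
$$

The box $\mathbb R^s_+$ gives the nonlinear complementarity problem (NCP). The box $\mathbb R^n\times\mathbb R^l\times\mathbb R^m_+$ with

$$
\Phi(x,\lambda,\mu)=\big(F(x)+(h'(x))^{\mathrm T}\lambda+(g'(x))^{\mathrm T}\mu,\ h(x),\ -g(x)\big) \tag{1.2}
$$

gives the Karush–Kuhn–Tucker (KKT) system for mappings $F$, $h$, $g$ from $\mathbb R^n$ to $\mathbb R^n$, $\mathbb R^l$, $\mathbb R^m$, respectively.

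Newton-type methods are usually applied to the equivalent equation $\Psi(z)=0$, where

$$
\Psi_i(z)=\psi\big(z_i-\ell_i,\,-\psi(u_i-z_i,\,-\Phi_i(z))\big),
$$

with the convention $\psi(+\infty,b)=b$. The choice $\psi(a,b)=\min\{a,b\}$ gives the natural residual $\Psi_{NR}$. The choice $\psi(a,b)=a+b-\sqrt{a^2+b^2}$ gives the Fischer–Burmeister residual $\Psi_{FB}$. The $B$-differential $\partial_B\Psi(\bar z)$ consists of the limits of Jacobians $\Psi'(z^k)$ along sequences $z^k\to\bar z$ of points of differentiability. Its convex hull $\partial\Psi(\bar z)$ is Clarke's generalized Jacobian.

Fix a solution $\bar z$ of (1.1) at which $\Phi$ is differentiable, put $M=\Phi'(\bar z)$, and partition the indices into

$$
I_+=\{i\mid \ell_i<\bar z_i<u_i\},\quad I_0=\{i\mid \bar z_i\in\{\ell_i,u_i\},\ \Phi_i(\bar z)=0\},\quad N=\{i\mid\Phi_i(\bar z)\ne0\}.
$$

For $T\subset\mathbb R^2$, call a pair $\alpha,\beta\in\mathbb R^s$ *$T$-admissible* if $(\alpha_i,\beta_i)$ equals $(1,0)$ for $i\in I_+$, equals $(0,1)$ for $i\in N$, and belongs to $T$ for $i\in I_0$. Let $\Delta(T)$ be the set of matrices

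$$
J=\operatorname{diag}(\alpha)M+\operatorname{diag}(\beta) \tag{1.3}
$$

given by such pairs. The standard outer estimates of the two $B$-differentials are

$$
\Delta_{NR}=\Delta(\{(1,0),(0,1)\}),\qquad \Delta_{FB}=\Delta(S),
$$

where $S$ is the circle of radius $1$ centered at $(1,1)$. The pairs $(\alpha_i,\beta_i)$ vary independently and enter (1.3) linearly. Hence

$$
\operatorname{conv}\Delta_{NR}=\Delta(\Sigma),\qquad \operatorname{conv}\Delta_{FB}=\Delta(B),
$$

where $\Sigma$ is the segment joining $(1,0)$ to $(0,1)$, and $B$ is the closed disc bounded by $S$.

The main theorem of Izmailov and Kurennoy [12] states that strong regularity of $\bar z$ is equivalent to nonsingularity of all matrices in any one of $\Delta(\Sigma)$, $\Delta(S)$ and $\Delta(B)$. The purpose of this note is to prove it directly. The idea is that the null vectors of these matrices are the differences of two solutions of the same localized linear problem. Nonsingularity thus amounts to uniqueness, and a short induction turns uniqueness into existence.

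Section 2 contains the definitions. In Sect. 3 we review the earlier arguments, prove the equivalence (Theorem 3.1), and derive the remaining relations of [12] for the MCP. Section 4 treats KKT systems. The proof of Theorem 3.1 in Sect. 3.2 depends only on the definitions.

## 2 Regularity conditions for MCP

A set of square matrices is called *nonsingular* if it contains no singular matrix. Norms are Euclidean.

**Definition 2.1** The mapping $\Psi$ is *BD-regular* at $\bar z$ if $\partial_B\Psi(\bar z)$ is nonsingular, and *CD-regular* at $\bar z$ if $\partial\Psi(\bar z)$ is nonsingular.

Nonsingularity of $\Delta_{NR}$ is called $b$-regularity for the NCP, and quasi-regularity for KKT systems. The next two notions are due to Robinson [17] and Bonnans [2], respectively.

**Definition 2.2** The solution $\bar z$ is *strongly regular* if there are neighborhoods $U$ of $\bar z$ and $V$ of $0$ with the following property. For each $r\in V$, problem (1.1) with $\Phi$ replaced by

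$$
z\mapsto\Phi(\bar z)+M(z-\bar z)-r \tag{2.1}
$$

has exactly one solution in $U$, and this solution is a Lipschitz-continuous function of $r\in V$.

**Definition 2.3** The solution $\bar z$ is *semistable* if there are $c>0$ and a neighborhood $U$ of $\bar z$ such that, for every $r$, each solution $z\in U$ of (1.1) with $\Phi$ replaced by $\Phi-r$ satisfies $\|z-\bar z\|\le c\|r\|$.

## 3 Relations between regularity conditions

### 3.1 Known relations

The proof in [12] starts from an algebraic criterion, due to Robinson [17] for the NCP and to Facchinei, Fischer and Kanzow [7] for the MCP. It says that $\bar z$ is strongly regular if and only if the principal submatrix of $M$ indexed by $I_+$ is nonsingular and its Schur complement in the principal submatrix indexed by $I_+\cup I_0$ is a $P$-matrix. Behind this criterion lies the theorem of Samelson, Thrall and Wesler [19] on unique solvability of linear complementarity problems.

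Nonsingularity of $\Delta(B)$ under strong regularity is then taken from Ferris, Kanzow and Munson [9]. The converse is obtained in [12] by an induction on determinants and the Schur determinant formula, and the three sets are compared by scaling rows. The matrix arguments can be shortened by quoting further characterizations of $P$-matrices [10, 11], but that route still needs the criterion and the solvability theorem behind it.

Our proof uses none of these results. Its individual devices do come from the theory of linear complementarity problems:

- Condition (e) below is a mixed form of the sign non-reversal property of Fiedler and Pták [10]. Related injectivity tests for KKT systems are discussed by Klatte and Kummer [15].
- The localization in Step 2 is Robinson's reduction [17], and the splitting in Step 3 is the classical uniqueness argument [4, Sect. 3.3].
- The induction in Step 4 adapts the reasoning behind finiteness of Murty's pivoting method [16], in particular Rohn's use of sign reversal [18].
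- The estimate in Step 5 is of the kind used by Chen and Xiang [3].

What we add is the arrangement. Applied to the whole matrix $M$, with the three index sets left in place, these devices prove the equivalence without passing through $P$-matrices.

### 3.2 Equivalence with strong regularity

Define the cone

$$
W=\{(v,y)\in\mathbb R^s\times\mathbb R^s\mid y_{I_+}=0,\ \ v_N=0,\ \ v_iy_i\le0\ \ \forall i\in I_0\}.
$$

**Theorem 3.1** *Let $\bar z$ be a solution of the MCP (1.1), and let $\Phi$ be differentiable at $\bar z$. The following are equivalent:*

(a) $\operatorname{conv}\Delta_{NR}$ *is nonsingular.*

(b) $\Delta_{FB}$ *is nonsingular.*

(c) $\operatorname{conv}\Delta_{FB}$ *is nonsingular.*

(d) $\bar z$ *is strongly regular.*

(e) $(v,Mv)\in W$ *only for $v=0$.*

*Proof* **Step 1: each of (a), (b), (c) is equivalent to (e).** Let $T$ be $\Sigma$, $S$ or $B$. Then $T$ lies in $\mathbb R^2_+\setminus\{0\}$ and meets every ray of $\mathbb R^2_+$ issuing from the origin. A vector in the plane is orthogonal to some such ray exactly when the product of its coordinates is nonpositive. Applying this to $(y_i,v_i)$, $i\in I_0$, we get

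$$
(v,y)\in W\iff \operatorname{diag}(\alpha)y+\operatorname{diag}(\beta)v=0\ \text{ for some $T$-admissible }\alpha,\beta. \tag{3.1}
$$

In particular, $(v,Mv)\in W$ exactly when $Jv=0$ for some $J\in\Delta(T)$.

**Step 2: localization.** Changing the signs of $z_i$, $\Phi_i$, $r_i$ and $[\ell_i,u_i]$ together affects neither (d) nor (e). We may therefore assume that $\bar z_i=\ell_i$ for all $i\in I_0$. Put

$$
C=\{(v,y)\mid y_{I_+}=0,\ \ v_N=0,\ \ v_i\ge0,\ y_i\ge0,\ v_iy_i=0\ \ \forall i\in I_0\}.
$$

Strict inequalities in (1.1) at $\bar z$ survive small perturbations. Hence there is $\delta>0$ such that, for $\|v\|<\delta$ and $\|r\|<\delta$, the point $\bar z+v$ solves the MCP for (2.1) if and only if

$$
(v,\,Mv-r)\in C. \tag{3.2}
$$

Moreover, $C-C\subset W$. Indeed, if $(v,y)$ and $(v',y')$ satisfy the conditions of $C$ at an index $i\in I_0$, then

$$
(v_i-v_i')(y_i-y_i')=-v_iy_i'-v_i'y_i\le0. \tag{3.3}
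$$

**Step 3: (d) implies (e).** Let $y=Mv$ and $(v,y)\in W$. Write $v=v^+-v^-$ and $y=y^+-y^-$, using componentwise positive and negative parts. For $i\in I_0$, the numbers $v_i$ and $y_i$ are neither both positive nor both negative. Thus $(v^+,y^+)$ and $(v^-,y^-)$ belong to $C$, and so $v^+$ and $v^-$ solve (3.2) for the same vector

$$
r=Mv^+-y^+=Mv^--y^-.
$$

After multiplying $v$ by a small positive number, local uniqueness in (d) gives $v^+=v^-$, that is, $v=0$.

**Step 4: under (e), system (3.2) is solvable for every $r$.** This assertion concerns only the matrix $M$ and the partition $(I_+,I_0,N)$. We prove it for all partitions by induction on $|I_0|$. If $I_0=\emptyset$, then (3.2) is a square linear system, nonsingular by (e).

Otherwise, take $j\in I_0$. Moving $j$ to $I_+$ or to $N$ shrinks $W$, and so preserves (e). By induction, the two modified systems have solutions $v$ and $v'$. With $y=Mv-r$ and $y'=Mv'-r$, we have

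$$
y_j=0,\qquad v_j'=0,
$$

and both $(v,y)$ and $(v',y')$ satisfy the conditions of $C$ at every index other than $j$. If $v_j\ge0$ or $y_j'\ge0$, one of these pairs lies in $C$, and we are done. If both numbers were negative, we would have

$$
(v_j-v_j')(y_j-y_j')=-v_jy_j'<0.
$$

Together with (3.3) at the other indices of $I_0$, this would give $(v-v',M(v-v'))\in W$ with $v\ne v'$, contrary to (e).

**Step 5: (e) implies (d).** By Step 1, the compact set $\Delta(\Sigma)$ is nonsingular, so $L=\max_{J\in\Delta(\Sigma)}\|J^{-1}\|$ is finite. Let $v$ and $v'$ solve (3.2) for $r$ and $r'$, respectively. Then

$$
\big(v-v',\ M(v-v')-(r-r')\big)\in C-C\subset W.
$$

By (3.1) with $T=\Sigma$, we have $J(v-v')=\operatorname{diag}(\alpha)(r-r')$ for some $J\in\Delta(\Sigma)$ and $\alpha\in[0,1]^s$. Therefore

$$
\|v-v'\|\le L\|r-r'\|.
$$

So the solution $v(r)$ given by Step 4 is unique and Lipschitz-continuous, with $v(0)=0$. By Step 2, Definition 2.2 is satisfied with $U=\{z\mid\|z-\bar z\|<\delta\}$ and $V=\{r\mid\|r\|<\delta/(1+L)\}$. □

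### 3.3 Remaining relations

From now on, let $\Phi$ be differentiable near $\bar z$, with $\Phi'$ continuous at $\bar z$. We quote two facts that predate [12]:

- $\partial_B\Psi_{NR}(\bar z)\subset\Delta_{NR}$ and $\partial\Psi_{FB}(\bar z)\subset\operatorname{conv}\Delta_{FB}$; see [14] and [1], respectively.
- *BD*-regularity of either $\Psi_{NR}$ or $\Psi_{FB}$ at $\bar z$ implies semistability of $\bar z$; see [6].

Combining them with Theorem 3.1 gives

$$
\begin{aligned}
&\text{(a)–(d)}\ \Rightarrow\ CD\text{-regularity of }\Psi_{NR}\ \Rightarrow\ BD\text{-regularity of }\Psi_{NR}\ \Rightarrow\ \text{semistability},\\
&\text{(a)–(d)}\ \Rightarrow\ \text{nonsingularity of }\Delta_{NR}\ \Rightarrow\ BD\text{-regularity of }\Psi_{NR},\\
&\text{(a)–(d)}\ \Rightarrow\ CD\text{-regularity of }\Psi_{FB}\ \Rightarrow\ BD\text{-regularity of }\Psi_{FB}\ \Rightarrow\ \text{semistability}.
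\end{aligned} \tag{3.4}
$$

To see that nothing can be added, consider NCPs with $\Phi(z)=Mz$ and $\bar z=0$. Away from the origin, the Fischer–Burmeister function has gradient

$$
\psi'(a,b)=(1,1)-\frac{(a,b)}{\sqrt{a^2+b^2}}. \tag{3.5}
$$

If no pair $(z_i,(Mz)_i)$ vanishes, then $\Psi_{FB}'(z)$ is the matrix (1.3) with $(\beta_i,\alpha_i)=\psi'(z_i,(Mz)_i)$. This Jacobian is constant along the ray through $z$, so it belongs to $\partial_B\Psi_{FB}(0)$.

**Example 3.1** ([12]) For $s=1$ and $\Phi(z)=-z$, we have $\Psi_{NR}(z)=-|z|$, $\Psi_{FB}(z)=-\sqrt2|z|$ and $\Delta_{NR}=\{-1,1\}$. Thus $\Delta_{NR}$ is nonsingular and both residuals are *BD*-regular, but neither is *CD*-regular.

**Example 3.2** ([5]) Let $\Phi(z)=(z_2,\,z_2-z_1)$. For $z_2<z_1<0$ we have $\Psi_{NR}(z)=(z_2,z_2)$, so $\Psi_{NR}$ is not *BD*-regular.

A matrix $J\in\operatorname{conv}\Delta_{FB}$ has determinant $\beta_1(\alpha_2+\beta_2)+\alpha_1\alpha_2$. It is therefore nonsingular whenever $J_{11}-J_{21}=\beta_1+\alpha_2>0$. The mapping $\Psi_{FB}$ is smooth off the origin, and $\partial_B\Psi_{FB}(0)$ consists of its Jacobians on the unit circle. By (3.5), $\beta_1=0$ at such a point requires $z_2=0<z_1$, whereas $\alpha_2=0$ requires $z_2=0>z_1$. Hence the linear function $J_{11}-J_{21}$ is positive on $\partial_B\Psi_{FB}(0)$, and so on its convex hull. Thus $\Psi_{FB}$ is *CD*-regular.

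**Example 3.3** For $p,q>0$, put $\omega=pz_1-qz_2$ and $\Phi(z)=(z_1-\omega,\,z_2+\omega)$. This family contains Examples 3.2 and 3.5 of [12]. Here $\Psi_{NR}(z)=(z_1-\omega^+,\,z_2-\omega^-)$, so $\partial\Psi_{NR}(0)$ consists of the matrices

$$
\begin{pmatrix}1-tp&tq\\(1-t)p&1-(1-t)q\end{pmatrix},\qquad t\in[0,1],
$$

with determinants $1-tp-(1-t)q$. The matrices in $\Delta_{NR}$ have determinants $1$, $1-p$, $1-q$ and $1-p-q$.

(i) For $p=q=1/2$, the mapping $\Psi_{NR}$ is *CD*-regular, but $\Delta_{NR}$ contains a singular matrix.

(ii) For $p=7/3$ and $q=10/9$, the mapping $\Psi_{NR}$ is *CD*-regular and $\Delta_{NR}$ is nonsingular. However, $\Phi(-3,0)=(4,-7)$, and (3.5) gives the singular matrix

$$
\Psi_{FB}'(-3,0)=\begin{pmatrix}4/3&2/9\\14/3&7/9\end{pmatrix}.
$$

So $\Psi_{FB}$ is not *BD*-regular.

These examples exclude every implication that does not follow from (3.4), even for the NCP. Indeed, Examples 3.2 and 3.3(ii) show that no condition on $\Psi_{FB}$ implies a condition on $\Psi_{NR}$ or $\Delta_{NR}$, and conversely. Consequently none of these conditions implies strong regularity, and none follows from semistability. Examples 3.1 and 3.3(i) show that *CD*-regularity of $\Psi_{NR}$ and nonsingularity of $\Delta_{NR}$ are independent, so neither follows from *BD*-regularity of $\Psi_{NR}$. Finally, Example 3.1 separates *BD*- from *CD*-regularity of $\Psi_{FB}$.

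## 4 KKT systems

Let $\bar z=(\bar x,\bar\lambda,\bar\mu)$ solve the KKT system given by (1.2). Assume that $F$ is differentiable and $h$, $g$ are twice differentiable near $\bar x$, with $F'$, $h''$ and $g''$ continuous at $\bar x$. We identify $I_0$ with $\{i\mid\bar\mu_i=g_i(\bar x)=0\}$. The following argument follows [12, Sect. 4]; see also [8] for an earlier characterization of strong regularity in this setting.

**Proposition 4.1** *Under these assumptions, $\partial_B\Psi_{NR}(\bar z)=\Delta_{NR}$. If $\Psi_{FB}$ is BD-regular at $\bar z$, then $\Delta_{FB}\subset\partial_B\Psi_{FB}(\bar z)$.*

*Proof* Take $\xi\in\mathbb R^n$ and $a\in\mathbb R^m$ with $a_i=0$ for $i\notin I_0$, and put $b_i=-\langle g_i'(\bar x),\xi\rangle$. Along the ray $(\bar x+t\xi,\bar\lambda,\bar\mu+ta)$, $t\downarrow0$, we have

$$
(\mu_i,-g_i(x))=t(a_i,b_i)+o(t),\qquad i\in I_0.
$$

Suppose that $\psi$ is smooth near each $(a_i,b_i)$, $i\in I_0$. Since $\psi'$ is constant along rays, $\Psi$ is differentiable at these points for small $t>0$. Its Jacobians converge to the matrix (1.3) with $(\beta_i,\alpha_i)=\psi'(a_i,b_i)$ for $i\in I_0$. This matrix therefore belongs to $\partial_B\Psi(\bar z)$.

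For the natural residual, the choices $\xi=0$, $a_i=\pm1$ produce all of $\Delta_{NR}$. The opposite inclusion was quoted in Sect. 3.3.

For the Fischer–Burmeister residual, the choice $\xi=0$, $a_i=1$ produces a matrix having $(-g_i'(\bar x),0,0)$, $i\in I_0$, among its rows. Under *BD*-regularity these gradients are thus linearly independent. We can then choose $\xi$ and $a$ so that the $(a_i,b_i)$ are any prescribed unit vectors. By (3.5), this produces all of $\Delta_{FB}$. □

Proposition 4.1, Theorem 3.1 and (3.4) now sort the conditions for KKT systems into three groups of equivalent ones, each group implying the next:

1. Conditions (a)–(d), *CD*-regularity of $\Psi_{NR}$, *CD*-regularity of $\Psi_{FB}$, and *BD*-regularity of $\Psi_{FB}$.
2. Nonsingularity of $\Delta_{NR}$, and *BD*-regularity of $\Psi_{NR}$.
3. Semistability.

The groups are distinct, as two systems with $n=1$, $l=0$ and $\bar z=0$ show.

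For $F(x)=g(x)=-x$, as in [12], the two matrices in $\Delta_{NR}$ have determinants $1$ and $-1$. So $\Delta_{NR}$ is nonsingular, while its convex hull is not. This separates the first two groups.

For $F(x)=x$ and $g(x)=(-x,-x)$, the matrix $M\in\Delta_{NR}$ has two equal rows. With $r=(r_0,r_1,r_2)$, the perturbed system reads

$$
x-\mu_1-\mu_2=r_0,\qquad \mu_i\ge0,\quad x\ge r_i,\quad \mu_i(x-r_i)=0,\qquad i=1,2.
$$

Every solution has $x\in\{r_0,r_1,r_2\}$, whence $|x|\le\|r\|$ and $\|\mu\|\le\mu_1+\mu_2\le2\|r\|$. Thus $\bar z$ is semistable, which separates the last two groups (see also [13]). Together with (3.4), this gives the entire diagram of relations established in [12].
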